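\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{Online choice of the temperature in Gibbs aggregation:
optimal regret bounds for bounded losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online choice of the temperature in Gibbs aggregation}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Gibbs aggregation depends on a learning rate $\eta$ whose best value is known
only in hindsight. We consider losses in $[0,1]$, averaged under the
forecaster's distribution, and a prior of complexity at most $k$ (of order
$\log K$ for $K$ experts). Given $\varepsilon\in(0,1]$, we construct an online
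mixture of Gibbs measures whose regret is at most $1+\varepsilon$ times the
actual regret of any rate $\eta\leq1$, plus $O(k/(\varepsilon\eta))$. The
previously known factor was polylogarithmic. For $K$ experts and small $\eta$,
the remainder is optimal up to a numerical constant. No deterministic rule that
uses one rate at a time achieves a factor bounded in $K$. Finally, we study the
selection rule of Alquier and Li for quantile forecasting. For every large $n$
there is a bounded, stationary, weakly dependent series on which its regret is
of order $n$, with probability bounded away from zero.
\end{abstract}

\section{Introduction}

Exponential weighting is a standard way to combine predictors of a time series,
in online learning \cite{LiWa,VOVK,lugosi} and in PAC-Bayesian statistics
\cite{Catoni,AL,ALW}. It has one parameter, the learning rate $\eta$, whose
inverse is called the temperature. The rate that optimizes a theoretical bound
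can be far from the rate that predicts best on the data at hand.

For this reason Alquier and Li \cite{AL}, when forecasting quantiles of the
French GDP growth, run the Gibbs estimator with several rates and use at each
date the one with the smallest past prediction loss. They leave the online risk
of this method as an open question. Similar rules appear in electricity
forecasting \cite{Devaine} and in the Safe Bayesian method \cite{Safe,GvO}. All
of them pursue the same goal: to predict as well as the best rate would have
done. We ask how closely this goal can be met.

Most adaptive methods, e.g.\ \cite{CMS,Squint,BOA}, match the best value of an
upper bound on the regret, which can be much larger than the regret of the best
rate. A second layer of exponential weights over the rates comes with a
remainder of order $\sqrt n$ after $n$ dates, as large as the regret of the
conservative tuning. The methods of \cite{FlipFlop,Sani,SMART} compete with the
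actual regret of the single rate $\eta=\infty$. The closest work is that of
Koolen, van Erven and Gr\"unwald \cite{LLR}. For $K$ experts, they compete with
the actual regret of every rate in a wide range, up to a factor polylogarithmic
in $K$ and $1/\eta$. To our knowledge this factor has not been improved.

We replace it by $1+\varepsilon$. For losses in $[0,1]$ and a prior of
complexity at most $k$, our forecaster satisfies
\begin{equation}\label{intro}
\Reg_n\leq\inf_{0<\eta\leq1}\left\{(1+\varepsilon)R_n(\eta)
+\frac{Ck}{\varepsilon\eta}\right\},
\end{equation}
where $R_n(\eta)$ is the regret of the Gibbs measures with rate $\eta$ on the
observed sequence, losses being averaged under these measures. The constant $C$
is numerical, and the search over rates costs no logarithmic factor. For $K$
experts and small $\eta$, we prove that the order of the remainder cannot be
reduced.

The forecaster mixes several rates. Some form of mixing or randomization is
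needed: a deterministic rule that selects one rate at each date, as those of
\cite{AL,FlipFlop,LLR} do, must lose a factor of order
$\sqrt{\log K/\log\log K}$ for infinitely many $K$. The rule of \cite{AL} can
do much worse. Its regret can be linear in $n$ with probability bounded away
from zero, for median regression with one parameter, on a series that satisfies
the boundedness and weak dependence assumptions of that paper.

Section~\ref{section_context} sets the framework and
Section~\ref{section_description} describes the forecaster. The upper and lower
bounds are stated in Section~\ref{section_theorem}. Quantile prediction is the
subject of Section~\ref{section_application}. All proofs are collected in
Section~\ref{sectionproofs}.

\section{The context}
\label{section_context}

Let $\Theta$ be a measurable set of predictors and $\pi$ a prior on $\Theta$.
At each date $t=1,\ldots,n$, the forecaster chooses a probability measure
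$\hat\rho_t$ on $\Theta$. A measurable loss $\ell_t:\Theta\to[0,1]$ is then
revealed. No stochastic model is assumed. We write
$\rho(f)=\int f\,{\rm d}\rho$, $L_t=\ell_1+\cdots+\ell_t$ and
$L_t^*=\inf_\Theta L_t$. The letters $c$ and $C$ denote positive numerical
constants that may change from line to line.

In order to cover the normalizations in use, we fix a \emph{schedule}
$0<s_1\leq\cdots\leq s_n\leq1$, and put $s_0=s_1$ and $s_{n+1}=s_n$.

\begin{dfn}
The Gibbs measure with rate $\eta$ at date $t$ is
$\rho_t^\eta({\rm d}\theta)\propto e^{-\eta L_{t-1}(\theta)/s_t}\pi({\rm d}\theta)$.
The regrets of the forecaster and of the rate $\eta$ are
$$
\Reg_n=\sum_{t=1}^n\hat\rho_t(\ell_t)-L_n^*,\qquad
R_n(\eta)=\sum_{t=1}^n\rho_t^\eta(\ell_t)-L_n^*.
$$
\end{dfn}

The \emph{constant schedule} $s_t=1$ gives the usual exponential weights. The
\emph{averaging schedule} $s_t=\max(t-1,1)/n$, with $\eta=\lambda/n$, gives the
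weights $\exp(-\lambda\times\text{empirical risk})$ of \cite{AL}.

\smallskip
\noindent{\bf Assumption Comp}: we know a number $k\geq1$ such that, for all
$t\leq n$,
$$\pi\bigl(e^{-(L_t-L_t^*)/s_t}\bigr)\geq e^{-k}.$$

\begin{exm}\label{exm_finite}
If $\pi$ is uniform on $K$ experts, {\bf Comp} holds with $k=\max(1,\log K)$.
In this case we also allow $\eta=\infty$: the measure $\rho_t^\infty$ is
uniform on the minimizers of $L_{t-1}$.
\end{exm}

\begin{exm}\label{exm_convex}
Let $\pi$ be uniform on a convex body $\Theta\subset\mathbb R^d$, with
$d\leq n$, and let the losses be convex and continuous. For both schedules,
{\bf Comp} holds with $k=d\log(2en/d)$. Indeed, as in \cite{BlumKalai}, shrink
$\Theta$ by the factor $d/(2n)$ around a minimizer of $L_t$. The resulting set
has prior mass $(d/(2n))^d$, and on it $(L_t-L_t^*)/s_t\leq d$, because
$t/s_t\leq2n$.
\end{exm}

\section{A mixture of Gibbs measures}
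\label{section_description}

We compare the rates through their mixability gaps \cite{FlipFlop,LLR}.

\begin{dfn}
The gap of the rate $\eta$ at date $t$ is
$$
\delta_t^\eta=\rho_t^\eta(\ell_t)
+\frac{s_t}{\eta}\log\rho_t^\eta\bigl(e^{-\eta\ell_t/s_t}\bigr)\in[0,1].
$$
In Example~\ref{exm_finite} we put
$\delta_t^\infty=\rho_t^\infty(\ell_t)-L_t^*+L_{t-1}^*\in[0,1]$. We write
$\Delta_n^\eta=\sum_{t\leq n}\delta_t^\eta$.
\end{dfn}

Let $E\subset(0,1]$ be a set of rates that contains $1$ and has no accumulation
point except possibly $0$. In Example~\ref{exm_finite}, we may add $\infty$ to
$E$. We place each $\eta\in E$ at the point $z=3k/\eta$ of the half-line. Fix
$\varepsilon\in(0,1]$ and put $\alpha=\varepsilon/200$.

Time is divided into epochs $r=0,1,\ldots$ During epoch $r$ we use
$$Z=6k\,2^r,\qquad S=Z/\alpha,\qquad U=\alpha Z,$$
and only the finitely many rates placed in $[0,Z)$. Halving this interval
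repeatedly gives a tree of half-open intervals. With an interval of length $b$
we associate
$$
m_b=\sqrt{Sb},\qquad \gamma_b=\frac{b}{m_b-b},\qquad
w_b=\frac12\min\left(1,\frac Ub\right).
$$
Every interval that contains a rate receives a value $V$ and a probability
measure $\mu$ on its rates, by the following recursion.
\begin{itemize}
\item If it contains a single rate $\eta$, then $\mu$ is the Dirac mass at
$\eta$, and $V$ is the sum of the gaps $\delta_t^\eta$ observed so far in the
epoch.
\item If it contains several rates, all in the same half, it takes the pair
$(V,\mu)$ of that half.
\item Otherwise, let $(V_0,\mu_0)$ and $(V_1,\mu_1)$ belong to its left and
right halves. Then
\begin{equation}\label{node}
V=-m_b\log\Bigl[(1-w_b)e^{-V_0/m_b}+w_b\,e^{-(1+\gamma_b)V_1/m_b}\Bigr],
\end{equation}
and $\mu=p_0\mu_0+p_1\mu_1$, where the probabilities $p_0,p_1$ are proportional
to the two terms in brackets.
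\end{itemize}

\begin{dfn}[Mixed Gibbs forecaster]\label{def_est}
Let $\mu^{(t)}$ be the measure of the root $[0,Z)$ just before $\ell_t$ is
revealed. We put
$$\hat\rho_t=\sum_{\eta\in E}\mu^{(t)}(\{\eta\})\,\rho_t^\eta.$$
The epoch ends after the first date at which the value of the root reaches $S$.
\end{dfn}

The values return to zero at the start of each epoch. The Gibbs measures always
use the whole past.

The idea is that the cumulative loss of a rate is, apart from its gaps, a
function of $z$ whose Lipschitz constant does not grow with time. Choosing a
rate thus amounts to moving on a line, paying for the local gap and for the
distance travelled. Exponential weights were applied to problems with movement
costs in \cite{BlumBurch}, and combined along a tree in \cite{BCLL}. The scaling
of $m_b$ is a form of chaining \cite{CBL99}. The unequal weights $w_b$ protect
the low temperatures, in the spirit of \cite{EvenDar}.

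\section{Theoretical results}
\label{section_theorem}

\begin{thm}[Oracle inequality for the rate]\label{main_result}
Under Assumption {\bf Comp}, the mixed Gibbs forecaster satisfies, for every
$\eta\in E$,
$$
\Reg_n\leq(1+\varepsilon)R_n(\eta)+\frac{Ck}{\varepsilon\min(\eta,1)}.
$$
The same bound holds with $\Delta_n^\eta$ in place of $R_n(\eta)$.
\end{thm}

The proof gives $C=5\cdot10^5$, a value we have not tried to reduce. Since the
bound does not depend on the size of $E$, it extends to all rates in $(0,1]$.

\begin{corollary}\label{cor_all}
Under Assumption {\bf Comp}, inequality \eqref{intro} holds in each of the
following cases:
\begin{enumerate}
\item[(a)] $E=\{(1+1/n)^{-i}:i\geq0\}$, with any schedule;
\item[(b)] $E=\{(1+\varepsilon/(8k))^{-i}:i\geq0\}$, the schedule is constant,
and the forecaster is run with parameter $\varepsilon/8$.
\end{enumerate}
\end{corollary}

In case (b), date $t$ involves $O(k\varepsilon^{-1}\log(t+2))$ Gibbs measures.
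For $K$ experts, this version does not use the horizon $n$.

We now show that the remainder has the right order, even when there are only
two rates to compete with. It is also needed when the leading factor is large.

\begin{thm}[Optimality of the remainder]\label{thm_lower}
Take $K\geq2$ experts, the uniform prior and the constant schedule. Let
$\varepsilon>0$, and let $\eta>0$ be small enough, depending on $K$ and
$\varepsilon$. Let $A$ be a number such that, for every $n$, some forecaster
guarantees
$$\Reg_n\leq(1+\varepsilon)\min\{R_n(1),R_n(\eta)\}+A$$
on all loss sequences. Then
$$A\geq\frac{c\log K}{\varepsilon(1+\varepsilon)^2\eta}.$$
\end{thm}

A \emph{selection rule} is a forecaster of the form
$\hat\rho_t=\rho_t^{\eta_t}$, where $\eta_t\in[0,\infty]$ is a deterministic
function of the past losses. Such rules cannot replace the mixture.

\begin{thm}[Limits of selection]\label{thm_select}
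Take the uniform prior and the constant schedule. For infinitely many $K$ there
is a horizon $n$ with the following property. For every selection rule on $K$
experts, there are a loss sequence and a rate $\eta\in[1/2,1]$ such that
$$
\Reg_n\geq c\sqrt{\frac{\log K}{\log\log K}}\;\bigl(R_n(\eta)+\log K\bigr).
$$
\end{thm}

\section{Application to quantile prediction}
\label{section_application}

Let $Y_t$ be the quantity to predict and $x_t\in\mathbb R^d$ a vector known
before date $t$. The observed series is $X_t=(Y_t,x_{t+1})$. For a level
$\tau\in(0,1)$, the quantile loss of the linear predictor $\theta$ is
$$
\ell_t(\theta)=\tau(Y_t-\theta\cdot x_t)_+ +(1-\tau)(\theta\cdot x_t-Y_t)_+.
$$
We take $\pi$ uniform on a convex body $\Theta$, with $d\leq n$, and assume that
$|\theta\cdot x_t-Y_t|\leq1$ on $\Theta$. This is the setting of
Example~\ref{exm_convex}.

\subsection{Selection by past performance}

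Let $\Lambda=\{1,2,4,\ldots\}\cap[1,n]$. The Gibbs estimator $\theta_t^\lambda$
is the mean of $\rho_t^{\lambda/n}$; it uses the data available before date
$t$. The rule of \cite{AL} predicts with $\theta_t^{\lambda(t)}$, where
\begin{equation}\label{rule}
\lambda(t)\in\arg\min_{\lambda\in\Lambda}\sum_{j<t}\ell_j(\theta_j^\lambda)
\end{equation}
and the schedule is the averaging one.

Assumption {\bf WeakDep} of \cite{AL} requires that $\|X_t\|\leq\mathcal B$ and
that, almost surely,
$$
\bigl|\mathbb E[f(X_{j_1},\ldots,X_{j_q})\mid X_t,\,t\leq0]
-\mathbb Ef(X_{j_1},\ldots,X_{j_q})\bigr|\leq\mathcal C
$$
for all $0<j_1<\cdots<j_q$ and all $f$ that are $1$-Lipschitz in each argument.

\begin{thm}\label{thm_fail}
Let $d=1$, $\Theta=[-1,1]$ and $\tau=1/2$, with the averaging or the constant
schedule. For every large enough $n$, there is a stationary series satisfying
{\bf WeakDep} with numerical constants $\mathcal B,\mathcal C$ such that,
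however ties are broken in \eqref{rule},
$$
\mathbb P\left(\sum_{t=1}^n\ell_t\bigl(\theta_t^{\lambda(t)}\bigr)-L_n^*
\geq cn\right)\geq c.
$$
\end{thm}

The series is a function of one fixed finite Markov chain. Only the scale of
$x_t$ depends on $n$, and it varies by a factor of at most two. Hence no
high-probability bound on the average regret of this rule can tend to zero
uniformly under {\bf WeakDep}.

\subsection{Application of Theorem~\ref{main_result}}

Let $\hat\theta_t$ be the mean of $\hat\rho_t$, with
$E=\{\lambda/n:\lambda\in\Lambda\}\cup\{1\}$. It is a weighted average of Gibbs
estimators.

\begin{corollary}\label{cor_quantile}
Let $k=d\log(2en/d)$. In the setting of this section, for both schedules and
every sequence of observations,
$$
\sum_{t=1}^n\ell_t(\hat\theta_t)-L_n^*\leq\min_{\lambda\in\Lambda}
\left\{(1+\varepsilon)R_n(\lambda/n)+\frac{Ckn}{\varepsilon\lambda}\right\}.
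$$
If the series is stationary and $\varepsilon=1$, then
$$
\frac1n\sum_{t=1}^n\mathbb E\,\ell_t(\hat\theta_t)\leq
\inf_{\theta\in\Theta}\mathbb E\,\ell_1(\theta)+C\sqrt{\frac{kv_n}{n}},
$$
with $v_n=1$ for the constant schedule and $v_n=2+\log n$ for the averaging one.
\end{corollary}

The second bound involves no dependence coefficient. It is the classical
guarantee of a conservatively tuned rate \cite{lugosi}. The first one shows that
the same forecaster also benefits when a larger rate has a smaller regret.

\begin{rmk}\label{rmk_mean}
The benchmark $R_n$ uses the loss averaged under the Gibbs measure, which is the
quantity controlled in PAC-Bayesian proofs such as that of \cite{AL}. For affine
losses it equals the regret of the Gibbs estimator. For convex losses it is an
upper bound on that regret, and we do not claim a factor $1+\varepsilon$ with
respect to the smaller quantity.
\end{rmk}

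\section{Conclusion}

For bounded losses and priors of bounded complexity, the regret of the best rate
in $(0,1]$ can be matched up to a factor $1+\varepsilon$, with a remainder of
optimal order. Deterministic selection of one rate cannot achieve this, and
selection by past performance can fail under weak dependence. It remains to
treat the benchmark of Remark~\ref{rmk_mean} and priors that do not satisfy
{\bf Comp}, and to obtain constants suitable for practice.

\section{Proofs}
\label{sectionproofs}

\subsection{Some preliminary lemmas}

We write $u=1/\eta$ and
$$
h_t(u)=\rho_t^{1/u}(\ell_t),\qquad F_t(T)=-T\log\pi\bigl(e^{-L_t/T}\bigr),
\qquad F_t(0)=L_t^*.
$$
The definition of the gaps gives, for $u=0$ as well,
\begin{equation}\label{decomp}
h_t(u)=\delta_t^{1/u}+F_t(us_t)-F_{t-1}(us_t).
\end{equation}

\begin{lemma}\label{lem_smooth}
Under Assumption {\bf Comp}, for $T\geq s_t$ and $u\geq1$,
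$$
L_t^*\leq F_t(T)\leq L_t^*+kT,\qquad 0\leq F_t'(T)\leq k,\qquad
|h_t'(u)|\leq k/u.
$$
Moreover $\Delta_n^\eta\leq R_n(\eta)+k/\eta$ for $\eta\leq1$, and
$\Delta_n^\infty=R_n(\infty)$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem_smooth}.}
For $T\geq s_t$ we have $e^{-k}\leq\pi(e^{-(L_t-L_t^*)/T})\leq1$, which is the
first claim. It also shows that the measure $\rho\propto e^{-L_t/T}\pi$ has
log-density $\phi\leq k$ with respect to $\pi$. Differentiation gives
$F_t'(T)=\rho(\phi)$, a Kullback divergence, which thus lies in $[0,k]$.

Next, take $\rho=\rho_t^{1/u}$, whose log-density $\phi$ is also at most $k$.
Then $h_t'(u)=-\Cov_\rho(\ell_t,\phi)/u$. As $0\leq\ell_t\leq1$, the absolute
value of this covariance is at most $\rho((\phi-\rho(\phi))_+)\leq k$.

Finally, summing \eqref{decomp} gives
\begin{equation}\label{regdecomp}
R_n(\eta)=\Delta_n^\eta+F_n(us_n)-L_n^*
-\sum_{t<n}\bigl[F_t(us_{t+1})-F_t(us_t)\bigr],
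\end{equation}
and the last sum is at most $ku$. \hfill$\blacksquare$

\medskip
The second part of the next lemma adapts the comparison of neighbouring rates
in \cite{LLR}. Let $\psi(x)=e^{-x}-1+x\geq0$.

\begin{lemma}\label{lem_gap}
For the constant schedule,
\begin{equation}\label{variational}
\delta_t^\eta=\min_{y\in[0,1]}\frac1\eta\,
\rho_t^\eta\bigl(\psi(\eta(\ell_t-y))\bigr).
\end{equation}
If also {\bf Comp} holds, $\eta\leq1$ and $\xi\geq0$, then
$\delta_t^{(1+\xi)\eta}\leq e^{\xi(k+2)}\delta_t^\eta$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem_gap}.}
The function of $y$ is convex. Its derivative vanishes at
$y=-\eta^{-1}\log\rho_t^\eta(e^{-\eta\ell_t})\in[0,1]$, where its value is
$\delta_t^\eta$.

Put $Q=\eta(L_{t-1}-L_{t-1}^*)\geq0$. The log-density of $\rho_t^\eta$ is at most
$k-Q$ and has a nonnegative mean, so $\rho_t^\eta(Q)\leq k$. By Jensen's
inequality,
$$
\frac{{\rm d}\rho_t^{(1+\xi)\eta}}{{\rm d}\rho_t^\eta}
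=\frac{e^{-\xi Q}}{\rho_t^\eta(e^{-\xi Q})}\leq e^{\xi k}.
$$
The formula $\psi(x)=x^2\int_0^1(1-v)e^{-vx}{\rm d}v$ gives
$\psi((1+\xi)x)\leq(1+\xi)^2e^\xi\psi(x)$ for $|x|\leq1$. We insert both bounds
in \eqref{variational} and use $1+\xi\leq e^\xi$. \hfill$\blacksquare$

\medskip
For probability measures $\mu,\mu'$ on the rates, let
$$
D(\mu,\mu')=\sup_f\{\mu(f)-\mu'(f)\},
$$
where $f$ ranges over the nondecreasing $1$-Lipschitz functions of the position
$z$. This is the cost of moving mass to the left. The next lemma shows that the
value of an interval pays for both its gaps and its movements.

\begin{lemma}\label{lem_tree}
Let $(V,\mu)$ and $(V',\mu')$ belong to the same interval, before and after the
gaps of date $t$ are added. Then
$$\mu'(\delta_t)+D(\mu,\mu')\leq V'-V.$$
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem_tree}.}
We use induction from the leaves. Only case \eqref{node} needs an argument.
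Write $m=m_b$, $\gamma=\gamma_b$, $a_i=V_i'-V_i\geq0$ and $a=V'-V\geq0$. For an
admissible $f$,
$$
\mu(f)-\mu'(f)=\sum_{i=0}^1p_i'\bigl[\mu_i(f)-\mu_i'(f)\bigr]
+(p_1-p_1')\bigl[\mu_1(f)-\mu_0(f)\bigr],
$$
and $0\leq\mu_1(f)-\mu_0(f)\leq b$. The induction hypothesis yields
\begin{equation}\label{tree1}
\mu'(\delta_t)+D(\mu,\mu')\leq p_0'a_0+p_1'a_1+b(p_1-p_1')_+.
\end{equation}
By \eqref{node}, $m\log(p_0'/p_0)=a-a_0$ and
$m\log(p_1'/p_1)=a-(1+\gamma)a_1$. Hence the divergence
$\KL=\sum_ip_i'\log(p_i'/p_i)\geq0$ satisfies
\begin{equation}\label{tree2}
a=p_0'a_0+(1+\gamma)p_1'a_1+m\,\KL.
\end{equation}
Since $p_0'\log(p_0'/p_0)\geq p_0'-p_0=p_1-p_1'$ and $a\geq0$, we also have
$$(p_1-p_1')_+\leq\KL+(1+\gamma)p_1'a_1/m.$$
Multiply by $b$, and use $b\leq m$ and $b(1+\gamma)/m=\gamma$. The right-hand
side of \eqref{tree1} is then at most that of \eqref{tree2}.
\hfill$\blacksquare$

\begin{lemma}\label{lem_epoch}
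Let $V$ be the value of the root at the last date of an epoch, complete or not.
Then $V\leq2S$. Consider a rate placed at $z<Z$, whose gaps in this epoch sum to
$\Delta$, and let $x=2z/U$. Then
$$V\leq\Delta+40Z+30Zx^{3/4}\mathbf 1_{\{x>1\}}.$$
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem_epoch}.}
All sums and products below run over the lengths $b=Z2^{-i}$, $i\geq0$. As
$b/S\leq\alpha\leq1/200$, we have $\gamma_b\leq2\sqrt{b/S}$. For $y\leq Z$ this
gives
\begin{equation}\label{product}
\prod_{b\leq y}(1+\gamma_b)\leq e^{7\sqrt{y/S}}\leq1+10\sqrt{y/S}\leq2.
\end{equation}
In the notation of the previous proof, $a\leq\max(a_0,(1+\gamma)a_1)$. The value
of the root thus grows by at most $2$ at each date, and $V\leq S+2\leq2S$.

Equation \eqref{node} bounds the value of an interval by each of
$$
V_0+m_b\log\frac1{1-w_b}\qquad\text{and}\qquad
(1+\gamma_b)V_1+m_b\log\frac1{w_b}.
$$
We apply these bounds along the path from the root to $z$. Note that
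$m_b=Z\sqrt{b/U}$. The additive terms of the left turns sum to at most
$$
\sum_b2w_bm_b=Z\sum_b\min\Bigl(\sqrt{b/U},\sqrt{U/b}\Bigr)\leq7Z.
$$
A right turn is possible only when $b\leq2z$. Since $\log(2y)\leq2y^{1/4}$ for
$y\geq1$, the additive terms of the right turns sum to at most
$$
Z\log2\sum_{b\leq U}\sqrt{b/U}+2Z\sum_{U<b\leq2z}(b/U)^{3/4}
\leq3Z+5Zx^{3/4}\mathbf 1_{\{x>1\}}.
$$
By \eqref{product} with $y=\min(2z,Z)$,
$$
V\leq\bigl(1+10\sqrt{2z/S}\bigr)\Delta+20Z+10Zx^{3/4}\mathbf 1_{\{x>1\}}.
$$
If $\Delta\geq2S$, the claim follows from $V\leq2S$. Otherwise
$$
10\sqrt{2z/S}\,\Delta\leq20Z\sqrt x\leq20Z+20Zx^{3/4}\mathbf 1_{\{x>1\}},
$$
which gives the claim again. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{main_result} and of its corollaries}

\noindent{\it Proof of Theorem~\ref{main_result}.}
Put $G_t(u)=F_t(us_{t+1})+ku$. By Lemma~\ref{lem_smooth}, the function
$h_t+G_{t-1}$ is nondecreasing and $3k$-Lipschitz on $[1,\infty)$. This remains
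true when the point $u=0$ is added, because $|h_t(u)-h_t(0)|\leq1\leq ku$ and
$0\leq F_{t-1}(us_t)-L_{t-1}^*\leq ku$ for $u\geq1$. As a function of $z=3ku$,
it is therefore admissible in the definition of $D$. Moreover
$h_t+G_{t-1}\leq\delta_t+G_t$, by \eqref{decomp} and the monotonicity of $F_t$.

Let $\mu,\mu'$ be the measures of the root before and after the update of date
$t$. Lemma~\ref{lem_tree} gives
\begin{align*}
\hat\rho_t(\ell_t)=\mu(h_t)
&\leq\mu'(h_t+G_{t-1})+D(\mu,\mu')-\mu(G_{t-1})\\
&\leq V'-V+\mu'(G_t)-\mu(G_{t-1}).
\end{align*}
This telescopes within an epoch. On the rates of the epoch,
$L_t^*\leq G_t\leq L_t^*+2ku\leq L_t^*+Z$. Let $V_{(r)}$ be the final value of
the root in epoch $r$, and $Z_r=6k2^r$. Write $\bar V=\sum_rV_{(r)}$ and
$\bar Z=\sum_rZ_r$, the sums running over the epochs that contain a date
$t\leq n$. We obtain
\begin{equation}\label{main1}
\Reg_n\leq\bar V+\bar Z.
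\end{equation}
Every epoch but the last is complete, and then $Z_r\leq\alpha V_{(r)}$. Since
the $Z_r$ double,
\begin{equation}\label{main2}
\bar Z\leq6k+2\alpha\bar V.
\end{equation}

Now fix $\eta\in E$, placed at $z$. The epochs with $Z_r\leq z$ contribute at
most $4z/\alpha$ to $\bar V$, because $V_{(r)}\leq2Z_r/\alpha$. For the others
we use Lemma~\ref{lem_epoch} with $x_r=2z/(\alpha Z_r)$. These numbers are
halved from one epoch to the next, so
$$
30\sum_{r:\,x_r>1}Z_rx_r^{3/4}=\frac{60z}{\alpha}\sum_{r:\,x_r>1}x_r^{-1/4}
\leq\frac{378z}{\alpha}.
$$
Thus $\bar V\leq\Delta_n^\eta+40\bar Z+382z/\alpha$. With \eqref{main1} and
\eqref{main2},
$$
\Reg_n\leq\frac{1+2\alpha}{1-80\alpha}
\left(\Delta_n^\eta+\frac{382z}{\alpha}+240k\right)+6k.
$$
For $\alpha=\varepsilon/200$ the first factor is at most $1+\varepsilon$. This
is the bound with $\Delta_n^\eta$. The bound with $R_n(\eta)$ follows from
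Lemma~\ref{lem_smooth}. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Corollary~\ref{cor_all}.}
Given $\eta\in(0,1]$, apply Theorem~\ref{main_result} to the smallest
$\eta'\in E$ with $\eta'\geq\eta$. In case (a), Lemma~\ref{lem_smooth} gives
$|R_n(\eta')-R_n(\eta)|\leq nk\log(1+1/n)\leq k$. In case (b),
Lemma~\ref{lem_gap} and \eqref{regdecomp} give
$\Delta_n^{\eta'}\leq e^{3\varepsilon/8}\Delta_n^\eta\leq
e^{3\varepsilon/8}R_n(\eta)$, and
$(1+\varepsilon/8)e^{3\varepsilon/8}\leq1+\varepsilon$. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Corollary~\ref{cor_quantile}.}
Convexity gives $\ell_t(\hat\theta_t)\leq\hat\rho_t(\ell_t)$, whence the first
bound. By Hoeffding's lemma, $\delta_t^\eta\leq\eta/(8s_t)$, so
$\Delta_n^\eta\leq\eta nv_n/8$. If $k\leq nv_n$, some $\eta\in E$ is within a
factor $2$ of $\sqrt{k/(nv_n)}$, and Theorem~\ref{main_result} gives
$\Reg_n\leq C\sqrt{knv_n}$. Otherwise this follows from $\Reg_n\leq n$. Finally
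$\mathbb EL_n^*\leq n\inf_\theta\mathbb E\,\ell_1(\theta)$ by stationarity.
\hfill$\blacksquare$

\subsection{Proof of Theorems~\ref{thm_lower} and~\ref{thm_select}}

\noindent{\it Proof of Theorem~\ref{thm_lower}.}
Let $W_t=\xi_1+\cdots+\xi_t$ be a simple symmetric random walk. The first expert
has loss $(1-\xi_t)/2$ and all the others have loss $(1+\xi_t)/2$. Put
$\kappa=\log(K-1)$ and $k=\kappa+1\geq\log K$. The Gibbs weight of the first
expert at date $t$ is $q_\eta(W_{t-1})$, where
$q_\eta(x)=(1+e^{\kappa-\eta x})^{-1}$. A forecaster that gives it weights $p_t$
has regret $(W_n)_+-\sum_tp_t\xi_t$. All forecasters therefore have expected
regret $\mathbb E(W_n)_+$.

\smallskip
\emph{Small $\varepsilon$.} Let $\eta\leq1/8$, $B=k/\eta$ and $g=q_1-q_\eta$.
The difference
$$M=R_n(1)-R_n(\eta)=-\sum_{t\leq n}g(W_{t-1})\xi_t$$
is the final value of a centered martingale, with quadratic variation
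$Q=\sum_{t\leq n}g(W_{t-1})^2$. Since $\min\{R_n(1),R_n(\eta)\}=R_n(1)-M_+$,
taking expectations in the hypothesis gives
\begin{equation}\label{low1}
A\geq\mathbb EM_+-\varepsilon\,\mathbb E(W_n)_+
\geq\tfrac12\mathbb E|M|-\varepsilon\sqrt n.
\end{equation}
Let $n\geq2B^2$. We have $g\geq1/5$ on $[B/2,B]$, and the local limit theorem
gives $\mathbb P(B/2\leq W_t\leq B)\geq cB/\sqrt n$ for $n/2\leq t<n$. Hence
$\mathbb EM^2=\mathbb EQ\geq cB\sqrt n$.

On the other hand, $|g(x)|\leq e^{-\eta\,{\rm dist}(x,[0,B])}$, so
$\sum_{x\in\mathbb Z}g(x)^2\leq CB$. As
$\max_x\mathbb P(W_t=x)\leq C/\sqrt{t+1}$, we get $\mathbb EQ\leq CB\sqrt n$ for
any starting point of the walk. The Markov property then gives
$\mathbb EQ^2\leq CB^2n$, and Burkholder's inequality gives
$\mathbb EM^4\leq C\,\mathbb EQ^2$. By H\"older's inequality, for a numerical
$c_1>0$,
$$
\tfrac12\mathbb E|M|\geq\frac{(\mathbb EM^2)^{3/2}}{2(\mathbb EM^4)^{1/2}}
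\geq c_1\bigl(B\sqrt n\bigr)^{1/2}.
$$
Take $n=\lceil(c_1^2B/(4\varepsilon^2))^2\rceil$. This is at least $2B^2$ when
$\varepsilon$ is below a numerical constant $\varepsilon_0$, and \eqref{low1}
becomes $A\geq cB/\varepsilon$.

\smallskip
\emph{The case $\varepsilon\geq\varepsilon_0$.} Let $T$ be the time of the $r$-th
return of $W$ to zero, and set all losses to zero after $T$. The expected regret
of any forecaster is
$$
\mathbb E(W_{n\wedge T})_+=\tfrac12\,\mathbb E\,\#\{0\leq t<n\wedge T:W_t=0\},
$$
which increases to $r/2$ as $n\to\infty$. By \eqref{regdecomp}, for each rate
the difference $R_n-\Delta_n$ is nonnegative, bounded uniformly in $n$, and zero
for $n\geq T$. So $R_n(\eta)\to\Delta_T^\eta$ in $L^1$ and
$\mathbb E\Delta_T^\eta=r/2$, and likewise for the rate $1$. The hypothesis
gives
\begin{equation}\label{low2}
\frac r2\leq A+(1+\varepsilon)\left\{\mathbb E\left|\Delta_T^1-\frac r2\right|
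+\mathbb E\min\left(\frac r2,\Delta_T^\eta\right)\right\}.
\end{equation}
The variable $\Delta_T^1$ is a sum of $r$ independent copies of an integrable
variable whose law depends only on $K$. The first expectation is thus $o(r)$ as
$r\to\infty$.

For $N\geq1$, consider the event $\{T\leq Nr^2,\ \max_{t\leq T}W_t\leq Nr\}$.
Its complement has probability at most $C/\sqrt N$. Indeed, the length of an
excursion truncated at $y$ has mean at most $C\sqrt y$, and its height exceeds
$y$ with probability at most $1/y$. Choose $N$ of order $(1+\varepsilon)^2$ so
that this probability is at most $1/(4(1+\varepsilon))$. Then put
$$\beta=\frac{1}{16N(1+\varepsilon)},\qquad r=\lfloor\beta k/\eta\rfloor.$$
In \eqref{variational}, take for $y$ the loss of the last $K-1$ experts. As
$\psi(x)\leq x^2$ on $[-1,1]$, we get
$\delta_t^\eta\leq\eta e^{\eta W_{t-1}-\kappa}$. On the event above,
$$
\Delta_T^\eta\leq Nr^2\eta\,e^{\eta Nr-\kappa}\leq N\beta r\,ke^{1-k/2}
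\leq2N\beta r.
$$
So \eqref{low2} yields $A\geq r/4-o(r)$ as $\eta\to0$. For small $\eta$ this is
at least $ck/((1+\varepsilon)^3\eta)$, which proves the claim for
$\varepsilon\geq\varepsilon_0$. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem~\ref{thm_select}.}
Let $m$ be a large integer, $\Gamma=\lceil8\log m\rceil$ and $B=m^4$. The
experts form groups $j=0,\ldots,m$. Group $j$ consists of two halves, each of
size $\lceil e^{\Gamma(4mj-j^2)}\rceil$. Thus $\log K$ is of order $m^2\log m$.

During the first $4m^2\Gamma$ dates, group $j$ has loss $j/m$. At each later
date, let $j$ be a group of largest weight under the measure selected by the
rule, and let $p$ be this weight. The experts outside group $j$ receive the loss
$1/2$. Inside the group we make one of three moves, whose \emph{cost} is the
loss of the rule minus $1/2$.
\begin{itemize}
\item \emph{Push.} If $j=m$, the group receives the loss $1$. The cost is $p/2$.
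\item \emph{Split.} If $j<m$ and its halves are tied, they receive the losses
$0$ and $1$. The cost is zero.
\item \emph{Merge.} Otherwise the better half receives $1$ and the other $0$.
The cost is $(p/2)\tanh(\eta_t/2)$.
\end{itemize}
Once the total cost reaches $B$, all further losses are zero.

For $\eta\leq1$, put $y=2m(1-\eta)$. Up to a common normalization and to factors
in $[c,C]$, the Gibbs weight of a group $j<m$ is $e^{-\Gamma(j-y)^2}$. For group
$m$, this expression is multiplied by $e^{-\eta P/2}$, where $P$ is the number
of pushes so far. For $\eta>1$, the weight of group $j$ is at most
$Ce^{-\Gamma j^2}$ times that of group $0$. For large $m$, three facts follow.
\begin{itemize}
\item We always have $p\geq c$, and hence $P\leq CB$.
\item If the chosen group is $j\leq m-2$, then $\eta_t\geq1/2$, since otherwise
group $j+1$ would be heavier. A merge of this group costs at least $c$.
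\item If the chosen group is $m-1$, then $\eta_t\geq c/B$, since otherwise group
$m$ would be heavier. A merge of this group costs at least $c/B$.
\end{itemize}
The number of splits exceeds the number of merges by at most $m$. The total cost
therefore reaches $B$ within a horizon $n=\lceil CB^2\rceil$ that does not depend
on the rule.

Up to an error of $1/2$, the best expert loses nothing in the first phase and
$1/2$ per move. Hence $\Reg_n\geq B$. By the second fact, some group $j\leq m-2$
is merged at most $CB/m$ times. The rate $\eta=1-j/(2m)$ puts weight at most
$Ce^{-\Gamma}$ outside this group at every move, so
$$R_n(\eta)\leq4m^2\Gamma+CB/m+Cne^{-\Gamma}+1\leq Cm^3.$$
Thus $\Reg_n\geq cm(R_n(\eta)+\log K)$, and $m\geq c\sqrt{\log K/\log\log K}$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm_fail}}

We arrange that two values of $\lambda$, with distinct forecasts, stay almost
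tied for a number of dates proportional to $n$.

\smallskip
\emph{Step 1: the series.} Let $\omega\in(0,1/4]$ be a scale, to be chosen in
Step~3. The series is a stationary concatenation of cycles whose lengths are
independent and uniform on $\{13,14,15\}$. On the first five dates of a cycle,
$(x_t,Y_t)$ takes the values
$$(2\omega,-1),\quad(4\omega,0),\quad(2\omega,1),\quad(2\omega,1),\quad(2\omega,1),$$
and on the remaining dates it is $(0,0)$. The length of the current cycle and
the position in it form a finite, irreducible, aperiodic Markov chain, and $X_t$
is a bounded function of this chain. Two copies with arbitrary initial laws can
be coupled so as to agree after a time of bounded expectation. This proves
{\bf WeakDep} with numerical constants.

Call $(\ell_t(\theta)-\ell_t(0))/\omega$ the \emph{score} of $\theta$. The five
nonzero scores of a cycle are $\theta$, $2|\theta|$, $-\theta$, $-\theta$,
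$-\theta$. Their sum is $4\theta_-$, where $\theta_-=\max(-\theta,0)$. We only
consider paths on which a cycle starts at date $1$. Cycles are numbered from
$0$, and $t_N$ is the number of dates before cycle $N$.

\smallskip
\emph{Step 2: the score of a cycle.} Let $g(a,b)$ be the mean of the density on
$[-1,1]$ proportional to $e^{-a\theta_+-b\theta_-}$. This function is smooth,
with
$$
\partial_ag=-\Cov(\theta,\theta_+)<0,\qquad\partial_bg=-\Cov(\theta,\theta_-)>0,
\qquad g(a,a)=0.
$$
For $a,b\geq0$ we have $\partial_bg\leq2\,\mathbb E\theta_-\leq2\min(1,1/b)$. If
also $a\leq1$, then $-\partial_ag\geq\Var(\theta_+)\geq c$. Put
$P(b)=-\partial_ag(0,b)$ and $Q(b)=\partial_bg(0,b)$, so that $P(0)=Q(0)=1/6$.

Write $\sigma=\lambda\omega$. Let $\nu_t=n$ for the constant schedule and
$\nu_t=\max(t,1)$ for the averaging one. The Gibbs estimators at the first five
dates of cycle $N$ are $\theta_{N,i}=g(a_i,b_i)$, $i=0,\ldots,4$, where
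$$
a_i=\frac{\sigma a_i^\circ}{\nu_{t_N+i}},\quad
b_i=\frac{\sigma(4N+b_i^\circ)}{\nu_{t_N+i}},\quad
a^\circ=(0,1,3,2,1),\quad b^\circ=(0,-1,1,2,3).
$$
Their total score is
$$I_N(\sigma)=\theta_{N,0}+2|\theta_{N,1}|-\theta_{N,2}-\theta_{N,3}-\theta_{N,4}.$$
For $N\geq1$ we have $b_1\geq a_1$, so $\theta_{N,1}\geq0$.

We claim that, for all $\sigma>0$ and $N\geq1$, with $\nu=\nu_{t_N}$,
\begin{equation}\label{fail1}
I_N(\sigma)\geq c\min(\sigma/\nu,1)-C\min(\sigma/\nu,1/N).
\end{equation}
Indeed $|b_i-b_0|\leq C\sigma/\nu$ and $|\log(b_i/b_0)|\leq C/N$. Replacing each
$b_i$ by $b_0$ thus changes $I_N$ by at most the last term. Since
$a_2,a_3\geq a_1$, what remains is at least
$g(0,b_0)-g(a_4,b_0)\geq c\min(\sigma/\nu,1)$.

For bounded $\sigma$, we expand $g$ around $(0,b_0)$. The coefficients
$(1,2,-1,-1,-1)$ sum to zero, and their scalar products with $a^\circ$,
$b^\circ$ and $(0,1,2,3,4)$ are $-4$, $-8$ and $-7$. For the constant schedule
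we get $I_0=O(1/n)$ and
\begin{equation}\label{fail2}
I_N(\sigma)=\frac\sigma n\,(4P-8Q)\Bigl(\frac{4\sigma N}{n}\Bigr)+O(n^{-2}).
\end{equation}
For the averaging schedule we get
$I_N=(\sigma/t_N)[4P-(8-28N/t_N)Q](b_0)+O(N^{-2})$. When
$|t_N-14N|\leq N^{2/3}$, this becomes
\begin{equation}\label{fail3}
I_N(\sigma)=\frac{\sigma}{14N}\,(4P-6Q)\Bigl(\frac{2\sigma}{7}\Bigr)+O(N^{-4/3}).
\end{equation}

\smallskip
\emph{Step 3: choice of the scale.} Define
$$J_N(\sigma)=\sum_{N'<N}I_{N'}(\sigma)+\tfrac12\theta_{N,0}.$$
This is the average of the cumulative scores just before and just after the
first date of cycle $N$. Let $N_1=\lfloor n/28\rfloor$. There is a numerical
$\sigma_+$ such that, for large $n$,
\begin{equation}\label{fail4}
J_N(\sigma)\geq1\qquad\text{whenever }\sigma_+\leq\sigma\leq n\text{ and }N\geq N_1.
\end{equation}
To see this, sum \eqref{fail1}. For the constant schedule the sum is at least
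$cy-C\log(e+y)$, with $y=\sigma N/n$. For the averaging schedule it is at least
$(c\sigma_+-C)\log N$, minus a constant that depends on $\sigma_+$.

Let $\bar J$ be the function $J_{N_1}$ computed on the regular path $t_N=14N$.
It is deterministic and continuous in $\sigma$. By \eqref{fail2} and
\eqref{fail3} respectively, uniformly for bounded $\sigma$,
\begin{align*}
\bar J(\sigma)&\to\int_0^{\sigma/28}(4P-8Q)(4y)\,{\rm d}y+\tfrac12g(0,\sigma/7)
&&\text{(constant schedule)},\\
\bar J(\sigma)/\log n&\to\tfrac{\sigma}{14}(4P-6Q)(2\sigma/7)
&&\text{(averaging schedule)}.
\end{align*}
Both limits vanish at zero, where their derivatives are $-1/84$ and $-1/42$.
Choose $\omega_0\leq1/8$ so that they decrease strictly on $[0,2\omega_0]$. For
large $n$, we then have $\bar J<0$ on $[\omega_0,2\omega_0]$ and
$\bar J(2\omega_0)<\bar J(\omega_0)$.

Fix $j_*\geq2$ with $2^{j_*}\omega_0\geq\sigma_+$. For
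$\omega\in[\omega_0,2\omega_0]$, consider the minimizers of
$j\mapsto\bar J(2^j\omega)$ on $\{0,\ldots,j_*\}$. By \eqref{fail4}, $j_*$ is
never a minimizer, and $0$ is not one when $\omega=\omega_0$. So the minimizers
at $2\omega_0$ are those at $\omega_0$, lowered by one. If the minimizer were
unique for every $\omega$, it would be constant by continuity, a contradiction.

We choose an $\omega$ with two minimizers, corresponding to values
$\sigma_1\geq2\sigma_2$. Put $\beta=1/7$ for the constant schedule and
$\beta=2/7$ for the averaging one. Both values lie in the fixed interval
$[\omega_0,2^{j_*+1}\omega_0]$, and $Q>0$. Hence, for a numerical $c_0>0$,
$$g(0,\beta\sigma_1)-g(0,\beta\sigma_2)\geq c_0.$$

\smallskip
\emph{Step 4: the regret.} Let $\mathcal A$ be the event that a cycle starts at
date $1$, that $t_N=14N$ for $N\leq N_0$, and that $|t_N-14N|\leq N^{2/3}$ for
all $N$. By Hoeffding's inequality and a union bound,
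$\mathbb P(\mathcal A)\geq3^{-N_0}/28$ when $N_0$ is large.

Let $0<\zeta\leq1/2$ and $N_1\leq N\leq(1+\zeta)N_1$. For large $n$ these cycles
end before date $n$. On $\mathcal A$, the first $N_0$ cycles are those of the
regular path. So \eqref{fail2} and \eqref{fail3} give, for
$\sigma\leq2^{j_*+1}\omega_0$ and large $n$,
$$
|J_N(\sigma)-\bar J(\sigma)|\leq\chi,\qquad
|\theta_{N,0}-g(0,\beta\sigma)|\leq\chi,\qquad\chi=C(\zeta+N_0^{-1/3}).
$$
We fix numerical values of $\zeta$ and $N_0$ for which $\chi\leq c_0/20$.

Let $H_t(\lambda)$ be the cumulative score of the Gibbs estimator with parameter
$\lambda$ after date $t$, and put
$$e_t=H_t(\lambda(t))-\min_{\lambda\in\Lambda}H_t(\lambda)\geq0.$$
As $\lambda(t)$ minimizes $H_{t-1}$, the total score of rule \eqref{rule} equals
$\min_\Lambda H_n+\sum_te_t$. By \eqref{fail1}, $\min_\Lambda H_n\geq-C\log n$.

Let $t$ be the first date of a cycle $N$ in the range above. Let $J^*$ be the
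minimum over $\Lambda$ of $J_N(\lambda\omega)=(H_{t-1}(\lambda)+H_t(\lambda))/2$,
and let $\lambda_i=\sigma_i/\omega$. By Step~3 and \eqref{fail4}, we have
$J_N(\sigma_i)\leq J^*+2\chi$ for $i=1,2$. Therefore
\begin{align*}
H_t(\lambda(t))&\geq2J^*-H_{t-1}(\lambda(t))\geq2J^*-H_{t-1}(\lambda_1)
\geq J^*-2\chi+\tfrac12\theta_t^{\lambda_1},\\
\min_\Lambda H_t&\leq H_t(\lambda_2)\leq J^*+2\chi+\tfrac12\theta_t^{\lambda_2}.
\end{align*}
It follows that $e_t\geq c_0/2-5\chi\geq c_0/4$. There are at least $\zeta N_1$
such dates. Since $L_n^*\leq L_n(0)$, on $\mathcal A$ and for large $n$,
$$
\sum_{t=1}^n\ell_t\bigl(\theta_t^{\lambda(t)}\bigr)-L_n^*
\geq\omega\left(\frac{c_0\zeta N_1}{4}-C\log n\right)\geq cn.
$$
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AL} Alquier, P., Li, X.: Prediction of quantiles by statistical
learning and application to GDP forecasting. In: Discovery Science, LNCS 7569
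(2012) 22--36

\bibitem{ALW} Alquier, P., Li, X., Wintenberger, O.: Prediction of time series
by statistical learning: general losses and fast rates. Dependence Modeling 1
(2013) 65--93

\bibitem{SMART} Banerjee, S., Bhatt, A., Yu, C.L.: The SMART approach to
instance-optimal online learning. In: COLT (2024)

\bibitem{BlumBurch} Blum, A., Burch, C.: On-line learning and the metrical task
system problem. Machine Learning 39 (2000) 35--58

\bibitem{BlumKalai} Blum, A., Kalai, A.: Universal portfolios with and without
transaction costs. Machine Learning 35 (1999) 193--205

\bibitem{BCLL} Bubeck, S., Cohen, M.B., Lee, J.R., Lee, Y.T.: Metrical task
systems on trees via mirror descent and unfair gluing. In: SODA (2019)

\bibitem{Catoni} Catoni, O.: PAC-Bayesian Supervised Classification: The
Thermodynamics of Statistical Learning. IMS Lecture Notes 56 (2007)

\bibitem{CBL99} Cesa-Bianchi, N., Lugosi, G.: On prediction of individual
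sequences. Annals of Statistics 27 (1999) 1865--1895

\bibitem{lugosi} Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games.
Cambridge University Press (2006)

\bibitem{CMS} Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order
bounds for prediction with expert advice. Machine Learning 66 (2007) 321--352

\bibitem{Devaine} Devaine, M., Gaillard, P., Goude, Y., Stoltz, G.: Forecasting
electricity consumption by aggregating specialized experts. Machine Learning 90
(2013) 231--260

\bibitem{EvenDar} Even-Dar, E., Kearns, M., Mansour, Y., Wortman, J.: Regret to
the best vs.\ regret to the average. Machine Learning 72 (2008) 21--37

\bibitem{Safe} Gr\"unwald, P.: The Safe Bayesian: learning the learning rate via
the mixability gap. In: ALT (2012)

\bibitem{GvO} Gr\"unwald, P., van Ommen, T.: Inconsistency of Bayesian inference
for misspecified linear models, and a proposal for repairing it. Bayesian
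Analysis 12 (2017) 1069--1103

\bibitem{Squint} Koolen, W.M., van Erven, T.: Second-order quantile methods for
experts and combinatorial games. In: COLT (2015)

\bibitem{LLR} Koolen, W.M., van Erven, T., Gr\"unwald, P.: Learning the learning
rate for prediction with expert advice. In: NIPS (2014)

\bibitem{LiWa} Littlestone, N., Warmuth, M.K.: The weighted majority algorithm.
Information and Computation 108 (1994) 212--261

\bibitem{FlipFlop} de Rooij, S., van Erven, T., Gr\"unwald, P., Koolen, W.M.:
Follow the leader if you can, hedge if you must. Journal of Machine Learning
Research 15 (2014) 1281--1316

\bibitem{Sani} Sani, A., Neu, G., Lazaric, A.: Exploiting easy data in online
optimization. In: NIPS (2014)

\bibitem{VOVK} Vovk, V.: Aggregating strategies. In: COLT (1990)

\bibitem{BOA} Wintenberger, O.: Optimal learning with Bernstein online
aggregation. Machine Learning 106 (2017) 119--141

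\end{thebibliography}

\end{document}
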